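# On the Number of Collaborators in Compressive Sensing: Designed versus Random Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative compressive sensing (CCS) system feeds one measurement vector to $K$ sparse decoders with small dictionaries and fuses their outputs linearly. We ask how large $K$ must be for the fused output to be exact on all $k$-sparse signals in $\mathbb R^N$, when $k$ exceeds the number of atoms in any one dictionary. We show that dictionaries of three atoms, used at sparsity level one, suffice whenever the measurements determine the signal. The number of decoders, however, depends strongly on the sensing matrix. For bounded dictionaries and a polynomial range of measurement counts, the best sensing matrix gives $\log K=\Theta(k+\log N)$, while a Gaussian matrix of the same size almost surely gives $\log\log K=\Theta(k\log N)$. The doubly exponential lower bound follows from a new entropy inequality for projections along algebraically independent directions.

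## 1 Introduction

In compressive sensing (CS), a signal $x\in\mathbb R^N$ is observed through

$$y=\Phi x,\tag{1.1}$$

where the *sensing matrix* $\Phi\in\mathbb R^{M\times N}$ has fewer rows than columns. A classical CS system fixes a *dictionary* $\Psi$, whose unit-norm columns are called atoms. It finds a $\kappa$-sparse $\hat s$ with $\Phi\Psi\hat s$ close to $y$, for instance by orthogonal matching pursuit (OMP) [16], and returns $\Psi\hat s$.

Zhu, Li, Ding, Li and He [17] proposed to run $K$ such systems on the same $y$, with dictionaries $\Psi_i$ of $L_0$ atoms each. Their *collaborative CS* (CCS) system returns

$$\hat x(y)=\sum_{i=1}^K\Omega_i\Psi_i\hat s_i(y),\qquad \sum_{i=1}^K\Omega_i=I_N,\tag{1.2}$$

with fixed fusion matrices $\Omega_i$. They explain its accuracy by viewing (1.2) as a $\kappa K$-sparse expansion in $KL_0$ atoms. Their experiments also show a gain from designing $\Phi$ together with the dictionaries instead of drawing it at random.

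These observations raise a question that does not seem to have been studied. *How many members does a bank need in order to recover signals that are too complex for each member, and how much does this number depend on the design of $\Phi$?*

Let $K^*(\Phi,k,L_0)$ be the least $K$ for which some system (1.2) recovers every $k$-sparse $x$ exactly. Fix $L_0\ge3$ and $0<\epsilon<1/4$. For large $N$, $N^\epsilon\le M\le N^{1/2-\epsilon}$ and $L_0+2\le k\le N^{\epsilon/3}$, we prove

$$\min_\Phi\ \log K^*=\Theta(k+\log N),\qquad \log\log K^*=\Theta(k\log N)\ \text{ almost surely for Gaussian }\Phi.\tag{1.3}$$

The recoverable sparsity therefore grows logarithmically in $K$ under joint design, and doubly logarithmically under random sensing. Already for $L_0=3$ and $k=5$, a designed matrix needs $\Theta(N)$ members and a Gaussian matrix needs $\exp(N^{\Theta(1)})$.

The paper makes the following contributions:

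- The first is an explicit exact CCS system with $N2^{O(k)}$ members in the above range (Theorem 3.2). It extrapolates a median of means to block size zero;
- The second is an exact CCS system with at most $2^{N^{5k}}$ members for every $\Phi$ that is injective on $k$-sparse vectors. This includes the minimal case $M=2k$ (Theorem 3.4);
- The third, and main, contribution is a pair of lower bounds. The number of members is exponential in $k$ for every $\Phi$, and doubly exponential for almost every $\Phi$ with $M\le N^{1/2-\epsilon}$ (Theorem 4.6);
- The last is the inequality behind the doubly exponential bound. On average, one of $N$ generic linear forms loses only a fraction $O(M\log N/\sqrt N)$ of the entropy of a finite set in $\mathbb R^M$, even for sets of size doubly exponential in $\sqrt N$ (Theorem 4.4).

Several lines of work are related. Elad and Yavneh [7] average sparse representations for denoising, and Ambat et al. [2] fuse CS algorithms by a nonlinear rule. The closest work on exact capability concerns shallow decoders. Bamberger, Heckel and Krahmer [3] show that a ReLU network with one hidden layer cannot recover all 1-sparse vectors, and that two hidden layers give approximate recovery, with no bound on the width. Results on linear and other decoders are surveyed in [14]. We know of no earlier bounds on $K^*$.

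Our lower bound passes through a problem in discrete tomography. Matoušek, Přívětivý and Škovroň [13] proved that distinct planar sets with equal X-rays in $N$ generic directions have $2^{\Omega(N/\log N)}$ points, whereas well-chosen directions allow polynomial size [1]. That setting corresponds to $M=2$ and $t=1$ in Theorem 4.5, where their bound is the stronger one. We need the projections onto all $t$-subsets of the same $N$ directions, and we obtain a bound that is doubly exponential in $t$.

**Notations:** $[N]=\{1,\dots,N\}$, and $e_j$ is the $j$th standard basis vector. Throughout, $2\le M<N$ and $\Phi$ has full row rank. Its columns are $\phi_j$, the submatrix with columns in $S$ is $\Phi_S$, and $\Phi^\dagger$ is its pseudoinverse. We fix a unit vector $c\in\ker\Phi$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Signs take values in $\{-1,0,1\}$, $\operatorname{med}$ is the median of three numbers, and $H$ is Shannon entropy in nats.

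Section 2 shows that CCS systems can compute medians. Section 3 uses medians to build exact systems. Section 4 gives the lower bounds and proves (1.3). Section 5 concludes, and the longer proofs are in the appendices.

## 2 A Median-based CCS Framework

### 2.1 Exact CCS systems

A *member* runs $\kappa$ steps of OMP with $A=\Phi\Psi_i$. Each step adds to the support $\Lambda$ the column that has the largest absolute inner product with the residual, with ties going to the smallest index. It then recomputes the coefficients as $A_\Lambda^\dagger y$. All our results also hold if the columns are normalized before selection.

**Definition 2.1.** A decoder $\hat x$ is *$k$-exact* if $\hat x(\Phi x)=x$ for every $k$-sparse $x$. The number $K^*(\Phi,k,L_0)$ is the least $K$ for which (1.2) is $k$-exact for some $\kappa$, some fusion matrices, and some dictionaries with at most $L_0$ atoms each.

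**Remark 2.1:**

- Each term of (1.2) lies in a fixed subspace of dimension at most $L_0$. Hence $K^*\ge N/L_0$;
- Plain averaging, $\Omega_i=I_N/K$, is never $k$-exact for $k>\kappa$. In that case $\Phi\hat x(y)$ is an average of orthogonal projections of $y$, so it equals $y$ only if every projection fixes $y$. Such $y$ lie in finitely many subspaces of dimension at most $\kappa$.

### 2.2 Fusing members into medians

A *median unit* is a map $y\mapsto u\operatorname{med}(\ell_1(y),\ell_2(y),\ell_3(y))$, where $u\in\mathbb R^N$ and the $\ell_i$ are linear forms.

**Lemma 2.2.** *The sum of a linear map and $T$ median units equals, for all $y\in\mathbb R^M$, the output of a CCS system with $L_0=3$, $\kappa=1$ and $K\le8T+M+2$.*

*Proof.* Fix a plane $\Pi\subset\mathbb R^M$, and let $\vartheta(y)\in\mathbb R/\pi\mathbb Z$ be the direction of the projection of $y$ onto $\Pi$. The three-atom members built below output zero when this projection is zero.

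Take an arc $[\theta_0,\theta_1)$ of length less than $\pi/2$ and an interior point $\theta$. Let $b_1,b_2,b_3\in\Pi$ be unit vectors with directions $2\theta_1-\theta$, $\theta$ and $2\theta_0-\theta$. These directions are distinct. Up to scale there is one relation $\sum_l\lambda_lb_l=0$, and every $\lambda_l$ is nonzero. For small $\delta>0$, set

$$\psi_l=\delta\Phi^\dagger b_l+\operatorname{sign}(\lambda_l)\sqrt{1-\delta^2\|\Phi^\dagger b_l\|_2^2}\;c .$$

These are unit vectors with $\Phi\psi_l=\delta b_l$. They are linearly independent, because $\langle c,\sum_l\lambda_l\psi_l\rangle>0$.

The member with these atoms selects the direction nearest to $\vartheta(y)$. By the tie rule, it selects $\psi_2$ exactly when $\vartheta(y)\in[\theta_0,\theta_1)$. Choose its fusion matrix to send $\psi_2$ to $\delta u$ and $\psi_1,\psi_3$ to zero. It then contributes

$$u\,\langle b_2,y\rangle\,\mathbf 1\{\vartheta(y)\in[\theta_0,\theta_1)\}.$$

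Using two values of $\theta$, two members realize this expression with $b_2$ replaced by any vector of $\Pi$.

Now $\operatorname{med}(\ell_1,\ell_2,\ell_3)=\ell_3+\operatorname{med}(p,p',0)$, where $p=\ell_1-\ell_3$ and $p'=\ell_2-\ell_3$. If $p,p'$ are linearly dependent, this function is linear. Otherwise they span a plane, in which the lines $p=0$, $p'=0$ and $p=p'$ cut $\mathbb R/\pi\mathbb Z$ into three arcs. The function $\operatorname{med}(p,p',0)$ is zero on one arc and linear on each of the other two. Bisecting those two gives four half-open arcs shorter than $\pi/2$, so eight members suffice.

All linear terms together are realized by $M$ one-atom members with atoms proportional to $\Phi^\dagger e_m$. Finally, let $R=I_N-\sum\Omega_i$, summed over the members built so far. Take orthonormal $\psi,\psi'$ in the row space of $\Phi$, and add the one-atom members $\psi$ and $\psi'$ with fusion matrices $R(I_N-\psi\psi^\top)$ and $R\psi\psi^\top$. Both contribute zero, and the fusion matrices now sum to $I_N$. ∎

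## 3 Design of Exact CCS Systems

### 3.1 Designed sensing matrices

The following identity removes a minority of arbitrary errors by a linear combination of medians.

**Lemma 3.1.** *Let $E\ge1$, and let $z\in\mathbb R^{3E}$ have at least $2E$ entries equal to $\sigma$. For $t\in[E]$, put*

$$G_t(z)=\mathbb E\operatorname{med}(\bar z_A,\bar z_B,\bar z_C),$$

*where $(A,B,C)$ is a uniformly random triple of disjoint $t$-subsets of $[3E]$ and $\bar z_A$ is the mean of $z$ over $A$. Then*

$$\sigma=\sum_{t=1}^E(-1)^{t-1}\binom EtG_t(z).\tag{3.1}$$

*Proof.* Let $w=z-\sigma\mathbf 1$, and fix an $E$-set $T$ that contains the support of $w$. The probability that $A,B,C$ meet $T$ in prescribed disjoint sets of sizes $i_1,i_2,i_3$ is

$$\frac{(t)_{i_1}(t)_{i_2}(t)_{i_3}(3E-3t)_{E-i_1-i_2-i_3}}{(3E)_E},$$

where $(t)_i$ is the falling factorial. These intersections determine the sums of $w$ over $A,B,C$. The median of the sums is zero unless at least two of $i_1,i_2,i_3$ are positive, and in that case the displayed polynomial is divisible by $t^2$.

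Dividing by $t$ to pass from sums to means, we get $G_t(z)=\sigma+g(t)$ for a polynomial $g$ of degree less than $E$ with $g(0)=0$. The $E$th finite difference of $\sigma+g$ vanishes, which is (3.1). ∎

We use the sensing matrix of Kautz and Singleton [10] and DeVore [6]. Let $d\ge2$ and $E=k(d-1)$, and let $q\ge\max\{3E,N^{1/d}\}$ be prime. Choose distinct points $\omega_1,\dots,\omega_{3E}\in\mathbb F_q$ and distinct polynomials $f_1,\dots,f_N$ over $\mathbb F_q$ of degree less than $d$. Define the $3Eq\times N$ matrix

$$\Phi_0\big((i,b),j\big)=\mathbf 1\{f_j(\omega_i)=b\},\qquad (i,b)\in[3E]\times\mathbb F_q .$$

**Theorem 3.2.** *If the row space of $\Phi$ contains that of $\Phi_0$, then $K^*(\Phi,k,3)\le10N\cdot64^{k(d-1)}$.*

*Proof.* Fix $j$, and let $z_i$ be the entry of $\Phi_0x$ in row $(i,f_j(\omega_i))$. Each $z_i$ is a linear form in $y$. Two of the polynomials agree in at most $d-1$ points, so for $k$-sparse $x$ all but at most $E$ of the $z_i$ equal $x_j$. Formula (3.1) then gives $x_j$ using at most $4^{3E}$ medians. Apply Lemma 2.2 with $T=N64^E$. ∎

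### 3.2 Arbitrary sensing matrices

For a general $\Phi$ there need not be a list of linear estimates of $x_j$ of which a majority is always correct. The next lemma replaces majorities by an arbitrary intersecting family.

**Lemma 3.3.** *Let $Q_1,\dots,Q_m\subseteq[n]$ be nonempty and pairwise intersecting. There is a function on $\mathbb R^n$ that equals $\sigma$ whenever its argument is identically $\sigma$ on some $Q_s$, and that is a linear form plus a linear combination of at most $(2m)^{2n(m+1)}$ medians of three linear forms.*

The proof is in Appendix A.

**Theorem 3.4.** *If $\Phi$ is injective on $k$-sparse vectors, then $K^*(\Phi,k,3)\le2^{N^{5k}}$.*

*Proof.* Injectivity means that $2k\le M$ and that any $2k$ columns are linearly independent. Fix $j$. For each $2k$-set $T$, choose a linear form $z_T$ with $z_T(\Phi x)=x_j$ for all $x$ supported in $T$. For each $k$-set $S$, let $Q_S=\{T:T\supseteq S\}$. These families intersect pairwise. If $x$ is supported in $S$, then $z_T(\Phi x)=x_j$ for every $T\in Q_S$.

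Apply Lemma 3.3 with $n=\binom N{2k}$ and $m=\binom Nk$. Since $2n(m+1)\log_2(2m)\le2N^{4k}$, Lemma 2.2 gives $K^*\le10N\cdot2^{2N^{4k}}\le2^{N^{5k}}$. ∎

**Remark 3.1:**

- The individual members are discontinuous, but the fused decoders are linear combinations of medians and hence Lipschitz. Thus $\|\hat x(\Phi x+v)-x\|_2\le C\|v\|_2$ for all $k$-sparse $x$ and all $v$. We do not estimate $C$;
- Only the row space matters in Theorem 3.2, so $\Phi$ can be a unit tight frame, as required in [17];
- Decoding a coordinate by one median of many linear estimates is standard in sketching [4]. Lemma 3.1 replaces that median by medians of three, which small dictionaries can compute.

## 4 Performance Analysis

### 4.1 Exact recovery and switching sets

The lower bounds hold for a class of members larger than OMP.

**Definition 4.1.** A map $D:\mathbb R^M\to\mathbb R^N$ is *$(r,n)$-polyhedral* if $D(y)=J(y)y$, where the matrix $J(y)$ depends only on the signs of $\langle h,y\rangle$ for $h$ in a set $\mathcal H$ with $|\mathcal H|\le n$ and $\dim\operatorname{span}\mathcal H\le r$.

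Every term of (1.2) is $(L_0,8^{L_0})$-polyhedral. To see this, let $a_l$ be the columns of $A$ and let $P_\Lambda$ be the orthogonal projector onto the span of $A_\Lambda$. Every comparison made by OMP is decided by the signs of $\langle(I-P_\Lambda)(a_l\pm a_{l'}),y\rangle$. There are at most $2^{L_0}L_0^2\le8^{L_0}$ such vectors, and all lie in the range of $A$.

**Definition 4.2.** A nonempty finite set $P\subset\mathbb R^M$ is *$t$-switching* for $\Phi$ if, for every $p\in P$ and every $S\subseteq[N]$ with $|S|\le t$, some $p'\in P\setminus\{p\}$ satisfies $\Phi_S^\top p'=\Phi_S^\top p$.

**Lemma 4.3.** *Let $k>r$ and $n\ge1$. If a sum of $K$ maps that are $(r,n)$-polyhedral is $k$-exact, then $\Phi$ has a $(k-r-1)$-switching set with at most $Kn^r$ points.*

The proof is in Appendix B. An exact decoder is nonlinear, but it is linear on the span of any $k$ columns. On each such span, every nonlinearity must therefore be cancelled by another one, and the points of $P$ record these nonlinearities.

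### 4.2 Switching sets of generic matrices

Call $\Phi$ *generic* if, for some invertible $T$, the entries of $T\Phi$ are algebraically independent over $\mathbb Q$. A Gaussian matrix is almost surely generic, and so is the random unit tight frame obtained by orthonormalizing its rows. Put

$$\theta=\frac{16M\ln N}{\sqrt N},\qquad n_0=2^{2^{\sqrt N-1}}.$$

**Theorem 4.4.** *Let $\Phi$ be generic and $N\ge16$. Let $X$ be a discrete random vector in $\mathbb R^M$, each of whose values has probability at least $1/n_0$. Then*

$$\frac1N\sum_{j=1}^NH\big(X\mid\langle\phi_j,X\rangle\big)\le\theta\,H(X).$$

The proof is in Appendix C. The loss is a fraction of $H(X)$ with no additive term, so the inequality can be iterated.

**Theorem 4.5.** *Every $t$-switching set $P$ satisfies $\log_2|P|\ge t+1$. If $\Phi$ is generic and $N\ge16$, then also $\log_2|P|\ge\theta^{-t}$.*

*Proof.* A *fiber* of $P$ is a nonempty set of the form $\{p\in P:\langle\phi_j,p\rangle=b\}$. For $t\ge1$, a fiber of a $t$-switching set is $(t-1)$-switching. A $0$-switching set has at least two points.

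Since $\Phi$ has full row rank, some $\langle\phi_j,\cdot\rangle$ is nonconstant on $P$, and its smallest fiber has at most $|P|/2$ points. Induction gives the first bound, as for null designs [8].

For the second bound we may assume $\theta<1$. Full row rank forces $t<M$, so

$$\theta^{-t}\le N^{M/2}\le e^{\sqrt N/32}\le\log_2n_0 .$$

We may therefore also assume $|P|\le n_0$. Let $X$ be uniform on $P$. Then $H(X\mid\langle\phi_j,X\rangle)$ is an average of logarithms of fiber sizes, so Theorem 4.4 gives a fiber $P'$ with $\log_2|P'|\le\theta\log_2|P|$. After $t$ such steps we reach a $0$-switching set. Hence $1\le\theta^t\log_2|P|$. ∎

### 4.3 Number of members

Lemma 4.3 and Theorem 4.5, with $r=L_0$ and $n=8^{L_0}$, give the lower bounds.

**Theorem 4.6.** *Let $k>L_0$. For every $\Phi$,*

$$\log_2K^*(\Phi,k,L_0)\ge k-L_0-3L_0^2.\tag{4.1}$$

*If $\Phi$ is generic and $N\ge16$, then*

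$$\log_2K^*(\Phi,k,L_0)\ge\left(\frac{\sqrt N}{16M\ln N}\right)^{k-L_0-1}-3L_0^2.\tag{4.2}$$

**Corollary 4.7.** *The estimates (1.3) hold in the stated range, with constants depending only on $\epsilon$ and $L_0$.*

*Proof.* Take $d=\lceil2/\epsilon\rceil$ and a prime $q\in[N^{\epsilon/2},2N^{\epsilon/2}]$. For large $N$ we have $3E\le q$ and $3Eq\le M$, so Theorem 3.2 applies to some $M\times N$ matrix. Together with (4.1) and $K^*\ge N/L_0$, this gives the first estimate.

A Gaussian matrix with $M\ge2k$ is almost surely generic and injective on $k$-sparse vectors. The base of the power in (4.2) is at least $N^{\epsilon/2}$ for large $N$, and $k-L_0-1\ge k/(L_0+2)$. Together with Theorem 3.4, this gives the second estimate. ∎

**Remark 4.1:**

- The dictionaries and fusion matrices in Theorem 4.6 may depend arbitrarily on $\Phi$, and their norms are unrestricted. Bound (4.1) holds even for $M=N-1$;
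- The same argument bounds the width of a bias-free maxout network with one hidden layer, since a maximum of $r+1$ linear forms is $(r,r^2)$-polyhedral. It does not cover exhaustive least-squares search with $\kappa\ge2$, whose decision boundaries are quadrics;
- Bound (4.2) concerns exact recovery with real matrices and relies on algebraic independence. It makes no claim about matrices rounded to finite precision or about approximate recovery.

## 5 Conclusion

Linear fusion of three-atom decoders can exactly recover all $k$-sparse signals whenever the measurements determine them. Although the fused output has $\kappa K$ terms, the sparsity that it can recover is only logarithmic in $K$. Attaining this rate requires a designed sensing matrix: in the range of (1.3), almost every matrix needs doubly exponentially many members. The constants in (1.3), the generic case with $M\ge\sqrt N$, and the cost of approximate recovery remain open.

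## Appendix A. Proof of Lemma 3.3

We encode combinations of medians by Laurent polynomials in the variables $\zeta_1,\dots,\zeta_n,\eta_1,\dots,\eta_n$. For $z\in\mathbb R^n$, define a linear functional by

$$\operatorname{ev}_z(\zeta^w\eta^{w'})=\operatorname{med}(\langle w,z\rangle,\langle w',z\rangle,0),\qquad w,w'\in\mathbb Z^n .$$

Let $I_s\subset\mathbb R[\zeta,\eta]$ be the ideal generated by $\zeta_a-\zeta_b$ and $\eta_a-\eta_b$ for $a,b\in Q_s$. If $z$ is constant on $Q_s$, then $\operatorname{ev}_z$ annihilates every Laurent multiple of an element of $I_s$.

*Step 1: one polynomial for each $Q_s$.* Choose $a_s\in Q_s$, and write $Z_s=\zeta_{a_s}$ and $Y_s=\eta_{a_s}$. With $\nu=(2m)^{m-1}$, set

$$p(Z)=\prod_{s=1}^m(1-Z/Z_s)^\nu=\sum_{d\ge0}p_dZ^d,\qquad g_s(\zeta)=-\sum_{d\ge1}\frac{p_dZ_s^d}d .$$

Each $g_s$ is a homogeneous Laurent polynomial of degree zero. Since $p_0=1$, locally uniformly on the positive orthant we have

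$$g_s-g_t=\ln\frac{Z_s}{Z_t}-\int_{Z_t}^{Z_s}p(Z)\frac{dZ}Z=\ln\frac{Z_s}{Z_t}+O(|Z_s-Z_t|^{\nu+1}).\tag{A.1}$$

Write $g_s=\sum_wg_{s,w}\zeta^w$ and $\ell_s(z)=\sum_wg_{s,w}\langle w,z\rangle$. Substitute $\zeta_a=e^{\delta z_a}$ in (A.1) and differentiate at $\delta=0$. This gives $\ell_s(z)-\ell_t(z)=z_{a_s}-z_{a_t}$. Hence the linear form $\ell(z)=z_{a_s}-\ell_s(z)$ does not depend on $s$.

Let $\mu=\prod_s(Z_sY_s)^\nu$, let $\zeta\eta$ denote the entrywise product, and put

$$r_s=\mu\cdot\big(g_s(\zeta\eta)-g_s(\zeta)-g_s(\eta)\big).$$

This is a homogeneous polynomial of degree $(2m)^m$. Since $\operatorname{med}(b,b,0)=b$ and $\operatorname{med}(b,0,0)=0$, we have $\operatorname{ev}_z(r_s/\mu)=\ell_s(z)$.

The logarithms from (A.1) cancel in $r_s-r_t$. This polynomial therefore vanishes to order at least $\nu$ along an open part of the subspace $\{Z_s=Z_t,\ Y_s=Y_t\}$. It follows that

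$$r_s-r_t\in(Z_s-Z_t,\ Y_s-Y_t)^\nu\subseteq(I_s+I_t)^\nu,\tag{A.2}$$

where the inclusion uses $Q_s\cap Q_t\ne\emptyset$.

*Step 2: gluing.* Let $\nu_l=(2m)^{m-l}$. We construct polynomials $R_l$ with $R_l-r_s\in I_s^{\nu_l}$ for all $s\le l$, starting from $R_1=r_1$.

Given $R_l$, put $J_s=I_s+I_{l+1}$. By (A.2), $R_l-r_{l+1}\in J_s^{\nu_l}$ for every $s\le l$. Use the linear coordinates $Z_{l+1}$, $Y_{l+1}$, and $\zeta_a-Z_{l+1}$, $\eta_a-Y_{l+1}$ for $a\ne a_{l+1}$. Because $Q_s$ meets $Q_{l+1}$, each $J_s$ is generated by a subset of these coordinates.

Every monomial of $R_l-r_{l+1}$ thus has degree at least $2m\nu_{l+1}$ in the generators of each $J_s$. We can split off from it, one after another, a factor in $J_s^{2\nu_{l+1}}$ for each $s\le l$. Therefore

$$R_l-r_{l+1}\in\prod_{s\le l}J_s^{2\nu_{l+1}}\subseteq\prod_{s\le l}I_s^{\nu_{l+1}}+I_{l+1}^{\nu_{l+1}} .$$

Write $R_l-r_{l+1}=A+B$ accordingly. Then $R_{l+1}=R_l-A$ has the required property.

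*Step 3: conclusion.* Let $R$ be the homogeneous part of $R_m$ of degree $(2m)^m$. The ideals are homogeneous, so $R-r_s\in I_s$ for all $s$. The number of monomials of $R$ is at most $((2m)^m+1)^{2n}\le(2m)^{2n(m+1)}$. If $z$ is identically $\sigma$ on $Q_s$, then

$$\ell(z)+\operatorname{ev}_z(R/\mu)=\ell(z)+\ell_s(z)=\sigma .\qquad∎$$

## Appendix B. Proof of Lemma 4.3

A real function on $\mathbb R^M$ is a *sign function with normals $\mathcal H$* if it depends only on the signs of $\langle h,y\rangle$ for $h$ in the finite set $\mathcal H$. It is a sign function *over* a subspace $U$ if its normals can be chosen in $U$. It is *irreducible over $U$* if, in addition, it is not a finite sum of sign functions over proper subspaces of $U$.

The next lemma isolates an irreducible term. Arguments of this kind are used in [9] for sums of maxima.

**Lemma B.1.** *Let $f$ be irreducible over $U$. Let $\pi$ be the orthogonal projector onto a subspace $V$, and assume that $\pi$ is injective on $U$. Suppose that $f=\sum_lg_l$ on $V$, where the finitely many $g_l$ are sign functions with normals $\mathcal H_l$. Then, for some $l$, a subset of $\pi\mathcal H_l$ spans $\pi U$.*

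*Proof.* A vector $h$ is orthogonal to $V\cap U^\perp$ exactly when $\pi h\in\pi U$. Choose $y_0\in V\cap U^\perp$ such that $\langle h,y_0\rangle\ne0$ for all $h\in\bigcup_l\mathcal H_l$ with $\pi h\notin\pi U$. Since $f$ is invariant under translation by $U^\perp$,

$$f(y)=\sum_l\lim_{\tau\to\infty}g_l(y+\tau y_0),\qquad y\in V .$$

The $l$th limit depends only on the signs of $\langle h,y\rangle$ for those $h\in\mathcal H_l$ with $\pi h\in\pi U$. Replace each such $h$ by the vector $\tilde h\in U$ with $\pi\tilde h=\pi h$. This gives sign functions $\tilde g_l$ over $U$ with $f=\sum_l\tilde g_l$ on $V$.

Both sides are invariant under translation by $U^\perp$, and $V+U^\perp=\mathbb R^M$ by the injectivity of $\pi$. The identity therefore holds everywhere. By irreducibility, the vectors $\tilde h$ span $U$ for some $l$. ∎

*Proof of Lemma 4.3.* Write the decoder as $J(y)y$, where $J=\sum_iJ_i$ and the entries of $J_i$ have normals $\mathcal H_i$.

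*Step 1: a nonconstant function that vanishes on sparse measurements.* Let $J^{(j)}(y)=\lim_{\delta\downarrow0}J(y+\delta\phi_j)$. The limit is attained for small $\delta$. Define

$$F(y)=1-\sum_{j=1}^Nc_j\,c^\top J^{(j)}(y)\,\phi_j .$$

For small $\delta$, the sign of $\langle h,y+\delta\phi_j\rangle$ is determined by the sign of $\langle h,y\rangle$. Hence $F=\sum_{i=1}^KF_i$, where $F_i$ is a sign function with normals $\mathcal H_i$.

If $y$ is orthogonal to no nonzero normal, then $J^{(j)}(y)=J(y)$ for all $j$, and $F(y)=1$ because $\Phi c=0$.

If $x$ is $(k-1)$-sparse, exactness gives $J^{(j)}(\Phi x)(\Phi x+\delta\phi_j)=x+\delta e_j$ for all small $\delta>0$. So $J^{(j)}(\Phi x)\phi_j=e_j$, and

$$F(\Phi x)=1-\|c\|_2^2=0.\tag{B.1}$$

*Step 2: the irreducible terms.* Let $s$ be the least integer such that $F$ is a finite sum of sign functions over subspaces of dimension at most $s$. Since $F$ is nonconstant, $1\le s\le r$. Merge the terms that share a subspace, and then split the reducible ones. We obtain

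$$F=\sum_{U\in\mathcal U}f_U+F_0 .\tag{B.2}$$

Here $\mathcal U$ is a nonempty finite family of distinct $s$-dimensional subspaces, $f_U$ is irreducible over $U$, and $F_0$ is a sum of sign functions over subspaces of smaller dimension.

Apply Lemma B.1 with $V=\mathbb R^M$ to the identity $f_U=\sum_{i=1}^KF_i-\sum_{U'\ne U}f_{U'}-F_0$. Neither another $U'$ nor a subspace of smaller dimension contains $U$. So $U$ is spanned by $s$ vectors from a single $\mathcal H_i$, and $|\mathcal U|\le Kn^r$.

Next, let $|S|\le k-1$, and let $V$ be the span of the columns of $\Phi_S$. By (B.1), the right side of (B.2) vanishes on $V$. The maps $\pi$ and $\Phi_S^\top$ have the same kernel, so Lemma B.1 gives, for $U\in\mathcal U$:

$$\text{if }\Phi_S^\top\text{ is injective on }U,\text{ then }\Phi_S^\top U'=\Phi_S^\top U\text{ for some }U'\in\mathcal U\setminus\{U\}.\tag{B.3}$$

*Step 3: from subspaces to points.* Since $\Phi^\top$ is injective, there is an $s$-set $B$ for which the family

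$$\mathcal U_B=\{U\in\mathcal U:\ \Phi_B^\top:U\to\mathbb R^s\text{ is bijective}\}$$

is nonempty. For $\beta\in\mathbb R^s$ and $U\in\mathcal U_B$, let $p_U\in U$ solve $\Phi_B^\top p_U=\beta$. The linear maps $\beta\mapsto p_U$ have distinct ranges, so we can fix $\beta$ such that the points $p_U$ are distinct.

Let $U\in\mathcal U_B$ and $|S'|\le k-r-1$, and apply (B.3) with $S=B\cup S'$. The resulting $U'$ belongs to $\mathcal U_B$ and contains a point $p'$ with $\Phi_S^\top p'=\Phi_S^\top p_U$. In particular $\Phi_B^\top p'=\beta$, so $p'=p_{U'}\ne p_U$. Thus $\{p_U:U\in\mathcal U_B\}$ is $(k-r-1)$-switching. ∎

## Appendix C. Proof of Theorem 4.4

Multiplication by an indeterminate shifts the coefficients of a polynomial. This viewpoint comes from work on transcendental dilates [5, 11], and the reduction in Step 1 follows Krachun and Petrov [12]. We reveal the coefficients of $X$ in order. A projection loses information only where its shift aligns two uncertain coefficients, and we show that this cannot happen often for most of the $N$ shifts.

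*Step 1: reduction to polynomials.* Call a discrete random variable *admissible* if each of its values has probability at least $1/n_0$. Admissibility is preserved by applying a function, and by conditioning on an event determined by the variable.

Replacing $(\Phi,X)$ by $(T\Phi,T^{-\top}X)$, we may assume that the entries of $\Phi$ are algebraically independent. Consider the finite set of all possible values of the coordinates of $X$ and of the $\langle\phi_j,X\rangle$. On its span over the field $\mathbb Q(\Phi)$, choose a $\mathbb Q(\Phi)$-linear functional that is injective on this set. Apply the functional to each coordinate of $X$ and clear denominators. This changes none of the entropies. We may thus assume that the coordinates of $X$ are polynomials over $\mathbb Q$ in the entries of $\Phi$, which we treat as indeterminates.

Put $\rho=16\sqrt N\ln N$. For admissible polynomial-valued $X$, we prove by induction on $M$ that

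$$\sum_jH(X\mid\langle\phi_j,X\rangle)\le(M-1)\rho H(X).\tag{C.1}$$

For $M=1$ the left side is zero.

*Step 2: the chain rule.* Let $M\ge2$, and write $\phi_j=(\phi_j',t_j)$, where $t_j$ is the last entry. Expand in $t=(t_1,\dots,t_N)$:

$$(X_1,\dots,X_{M-1})=\sum_{\gamma\in\mathbb Z^N}\xi_{(1,\gamma)}t^\gamma,\qquad X_M=\sum_{\gamma\in\mathbb Z^N}\xi_{(2,\gamma)}t^\gamma .$$

All but finitely many coefficients are identically zero, so all sums below have finitely many nonzero terms. Order $\mathbb Z^N$ lexicographically. For $v=(i,\gamma)$, let $\mathcal G_v$ be the $\sigma$-field generated by the $\xi_{(i,\gamma')}$ with $\gamma'<\gamma$.

Define an $N$-regular graph on $\{1,2\}\times\mathbb Z^N$ by joining $v=(1,\gamma)$ to $w=(2,\gamma-e_j)$ with an edge labelled $j$. For this edge, put

$$\mathcal F_{vw}=\mathcal G_v\vee\mathcal G_w,\qquad z_{vw}=\langle\phi_j',\xi_v\rangle+\xi_w .$$

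Then $z_{vw}$ is the coefficient of $t^\gamma$ in $\langle\phi_j,X\rangle$. The edges labelled $j$ form a perfect matching, and the order is translation invariant. Revealing the pairs $(\xi_w,\xi_v)$ in increasing order of $\gamma$ gives

$$H(X\mid\langle\phi_j,X\rangle)\le\sum_{vw\text{ labelled }j}\Big[H(\xi_w\mid\mathcal F_{vw},z_{vw})+H(\xi_v\mid\mathcal G_v,\langle\phi_j',\xi_v\rangle)\Big].$$

Sum over $j$, and apply the induction hypothesis to each conditional law of $\xi_v$ given $\mathcal G_v$. The second terms contribute at most

$$(M-2)\rho\sum_\gamma H(\xi_{(1,\gamma)}\mid\mathcal G_{(1,\gamma)})\le(M-2)\rho H(X).$$

It remains to prove

$$\sum_{\text{edges }vw}H(\xi_w\mid\mathcal F_{vw},z_{vw})\le\rho H(X).\tag{C.2}$$

*Step 3: sparsity of the graph.* We claim that if $f\ge0$ is nonzero on at most $n$ vertices, with $n\ge1$, then

$$\sum_{\text{edges }vw}\min\{f(v),f(w)\}\le\log_2n\,\sum_vf(v).\tag{C.3}$$

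The map $(i,\gamma)\mapsto(\gamma,\ i+\sum_l\gamma_l)$ embeds the graph in the grid $\mathbb Z^{N+1}$. Every set of $n$ grid points contains a point with at most $\log_2n$ neighbors in the set. To see this standard fact, choose a nonconstant coordinate and pass to the smaller of the two extreme layers. This layer has at most $n/2$ points, each with at most one neighbor in the rest of the set, so induction applies.

Removing such points one at a time shows that $n$ vertices span at most $n\log_2n$ edges. Apply this to the level sets of $f$ and integrate to obtain (C.3).

*Step 4: predicting one coefficient.* Let $\hat\xi_v$ be a most likely value of $\xi_v$ given $\mathcal G_v$. It plays the role of the heavy child in a heavy-path decomposition [15]. Put

$$\alpha_v=\mathbf 1\{\xi_v\ne\hat\xi_v\},\qquad q_v=\mathbb E[\alpha_v\mid\mathcal G_v],$$

and let $s_v$ be minus the logarithm of the conditional probability, given $\mathcal G_v$, of the realized value of $\xi_v$. The chain rule, applied to the two sequences separately, gives

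$$\sum_vs_v\le2\ln n_0\quad\text{pointwise},\qquad\sum_v\mathbb Es_v\le2H(X).\tag{C.4}$$

A value other than $\hat\xi_v$ has conditional probability at most $\min\{1/2,q_v\}$. Hence

$$s_v\ge\max\{\ln2,\ln(1/q_v)\}\ \text{ if }\alpha_v=1,\qquad s_v=-\ln(1-q_v)\ge q_v\ \text{ if }\alpha_v=0.\tag{C.5}$$

Fix an edge $vw$ as in Step 2, and set

$$u_{vw}=\mathbb E[\alpha_v\mid\mathcal F_{vw}],\qquad u_{wv}=\mathbb E[\alpha_w\mid\mathcal F_{vw}].$$

Given $(\mathcal F_{vw},z_{vw})$, define a probability distribution $Q$ for $\xi_w$ by adding up the following masses:

- for each $a\ne\hat\xi_v$, mass $\Pr(\xi_v=a\mid\mathcal G_v)/N$ at $z_{vw}-\langle\phi_j',a\rangle$;
- for each $b\ne\hat\xi_w$, mass $\Pr(\xi_w=b\mid\mathcal G_w)/N$ at $b$;
- the remaining mass $1-(q_v+q_w)/N$, split in proportions $1-1/N$ and $1/N$ between $\hat\xi_w$ and $z_{vw}-\langle\phi_j',\hat\xi_v\rangle$. The first candidate gets the larger share if $u_{vw}\ge u_{wv}$, and the second gets it otherwise.

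The first candidate is correct when $\alpha_w=0$, and the second is correct when $\alpha_v=0$. If $\alpha_v=\alpha_w=1$, then $Q(\xi_w)\ge e^{-\min\{s_v,s_w\}}/N$.

Let $\chi=\alpha_w$ if $u_{vw}\ge u_{wv}$, and let $\chi=\alpha_v$ otherwise. Using $-\ln(1-a)\le2a$ on $[0,1/2]$, we obtain in each of the four cases for $(\alpha_v,\alpha_w)$

$$-\ln Q(\xi_w)\le\frac2N(q_v+q_w+\alpha_v+\alpha_w)+\min\{\alpha_vs_v,\alpha_ws_w\}+\chi\ln N.\tag{C.6}$$

By Gibbs' inequality, $H(\xi_w\mid\mathcal F_{vw},z_{vw})\le\mathbb E[-\ln Q(\xi_w)]$. Also, $\mathbb E\chi=\mathbb E\min\{u_{vw},u_{wv}\}$.

*Step 5: summing over the edges.* We take expectations in (C.6) and sum its three terms over all edges.

By (C.4) and (C.5), the first term contributes

$$4\sum_v\mathbb E\alpha_v\le\frac8{\ln2}H(X)\le12H(X).$$

For every outcome, at most $2\log_2n_0=2^{\sqrt N}$ vertices have $\alpha_v=1$. By (C.3) and (C.4), the second term contributes at most $2\sqrt N\,H(X)$.

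For the third term, call a vertex $v$, on either side of the graph, *rare* if $q_v<e^{-\sqrt N}$. This event belongs to $\mathcal G_v$. On an edge with a rare endpoint $v$, bound the minimum by $u_{vw}$. If $v$ is rare and $\alpha_v=1$, then $s_v\ge\sqrt N$. The edges with a rare endpoint therefore contribute to $\mathbb E\sum\min\{u_{vw},u_{wv}\}$ at most

$$N\sum_v\Pr(\alpha_v=1,\ v\text{ rare})\le\sqrt N\sum_v\mathbb Es_v\le2\sqrt N\,H(X).$$

For the other edges, let $u_v^*$ be the maximum of $u_{vw}$ over the neighbors $w$ of $v$. These neighbors all lie on the same side, so the $\sigma$-fields $\mathcal F_{vw}$ are nested, and they contain $\mathcal G_v$. In increasing order, the $u_{vw}$ thus form a $[0,1]$-valued martingale started at $q_v$. Doob's inequality gives $\Pr(u_v^*\ge\lambda\mid\mathcal G_v)\le q_v/\lambda$. Integrating over $\lambda\in[0,1]$ and using (C.5), we get

$$\mathbb E[u_v^*\mid\mathcal G_v]\le q_v\Big(1+\ln\frac1{q_v}\Big)\le\Big(1+\frac1{\ln2}\Big)\mathbb E[s_v\mid\mathcal G_v].$$

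By (C.5), a vertex that is not rare has $s_v\ge e^{-\sqrt N}$. By (C.4), every outcome has at most $2e^{\sqrt N}\ln n_0\le(2e)^{\sqrt N}$ such vertices. Apply (C.3) to $f(v)=u_v^*\mathbf 1\{v\text{ is not rare}\}$. The edges with no rare endpoint contribute at most

$$\sqrt N\log_2(2e)\Big(1+\frac1{\ln2}\Big)\cdot2H(X)\le12\sqrt N\,H(X).$$

Altogether, the left side of (C.2) is at most

$$\big(12+2\sqrt N+14\sqrt N\ln N\big)H(X)\le\rho H(X)$$

for $N\ge16$. This proves (C.2) and hence (C.1). Dividing (C.1) by $N$ gives the theorem. ∎

## References

[1] A. Alpers and D. G. Larman, *The smallest sets of points not determined by their X-rays*, arXiv:1406.0781.

[2] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, *A committee machine approach for compressed sensing signal reconstruction*, IEEE Trans. Signal Process., 62 (2014).

[3] S. Bamberger, R. Heckel, and F. Krahmer, *Approximating positive homogeneous functions with scale invariant neural networks*, arXiv:2308.02836.

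[4] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci., 312 (2004).

[5] D. Conlon and J. Lim, *Sums of transcendental dilates*, arXiv:2212.10128.

[6] R. A. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity, 23 (2007).

[7] M. Elad and I. Yavneh, *A plurality of sparse representations is better than the sparsest one alone*, IEEE Trans. Inform. Theory, 55 (2009).

[8] P. Frankl and J. Pach, *On the number of sets in a null t-design*, European J. Combin., 4 (1983).

[9] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella, *Towards lower bounds on the depth of ReLU neural networks*, SIAM J. Discrete Math., 37 (2023).

[10] W. H. Kautz and R. C. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory, 10 (1964).

[11] S. Konyagin and I. Łaba, *Distance sets of well-distributed planar sets for polygonal norms*, Israel J. Math., 152 (2006).

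[12] D. Krachun and F. Petrov, *On the size of $A+\lambda A$ for algebraic $\lambda$*, arXiv:2010.00119.

[13] J. Matoušek, A. Přívětivý, and P. Škovroň, *How many points can be reconstructed from k projections?*, SIAM J. Discrete Math., 22 (2008).

[14] D. Shi, X. Li, A. Han, and J. M. Hernández-Lobato, *Feature superposition in neural networks: From theory to practice*, arXiv:2609.06862.

[15] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983).

[16] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, 50 (2004).

[17] Z. Zhu, G. Li, J. Ding, Q. Li, and X. He, *On collaborative compressive sensing systems: The framework, design and algorithm*, arXiv:1709.06616.
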